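# Sharp bounds for the shape derivative of an equality constrained optimal value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimum of a tracking cost with gradient weight $\gamma\in[0,1]$ over all solutions of a semilinear elliptic equation with a monotone Lipschitz nonlinearity of class $C^1$. For $\gamma>0$, Sturm proved its directional shape differentiability on Lipschitz domains along Lipschitz vector fields. We determine how much of this survives as $\gamma\searrow0$, in every dimension $d\ge2$. Over all Lipschitz subdomains of a fixed ball and all Lipschitz fields of unit norm, the derivative is $O(\gamma^{-1/4})$, and for suitable smooth data this order is attained. We also find the exact order for every concave modulus of continuity $\omega$ of the Jacobian of the field. For $\gamma=0$ and square integrable states, the derivative exists for all admissible data, all bounded open sets and all $C^{1,\omega}$ fields if and only if $\int_0^1\omega(r)^2r^{-2}\,dr<\infty$. Otherwise, on suitable domains, the increments of the value function exceed any prescribed modulus of continuity. The same threshold holds for the compliance of a clamped plate.

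## 1 Introduction

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be bounded and open and let $\gamma\in[0,1]$. Our subject is the optimal value

$$J_\gamma(\Omega):=\inf_{u\in E(\Omega)}\int_\Omega|u-u_r|^2+\gamma|\nabla u|^2\,dx,$$

where $u_r$ is a given target and $E(\Omega)$ consists of all solutions of

$$-\Delta u+\varrho(u)=f\quad\text{in }\Omega.$$

No boundary condition is imposed. The states are taken in the space in which the cost is coercive: $H^1(\Omega)$ for $\gamma>0$ and $L^2(\Omega)$ for $\gamma=0$. For a Lipschitz field $X$ put $T_t:=\mathrm{Id}+tX$. The directional shape derivative is

$$dJ_\gamma(\Omega)(X):=\lim_{t\searrow0}\frac{J_\gamma(T_t(\Omega))-J_\gamma(\Omega)}t.$$

This functional is the infinite dimensional application of Sturm's minimax theorem [13, Sec. 4]. There the derivative is obtained for $\gamma>0$, $d\in\{2,3\}$, Lipschitz domains and Lipschitz fields. Inserting the energy estimates into the resulting formula gives a bound of order $\gamma^{-1/2}$. One may therefore ask whether the gradient term is a technical convenience or whether the result depends on it.

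We answer this with lower bounds and matching upper bounds. For suitable smooth data, the supremum of $|dJ_\gamma(\Omega)(X)|$ over Lipschitz subdomains of a fixed ball and over fields of unit norm behaves as follows.

| Class of fields | Exact order as $\gamma\searrow0$ |
|---|---|
| Lipschitz | $\gamma^{-1/4}$ |
| $C^{1,\alpha}$, $0<\alpha<1/2$ | $\gamma^{\alpha/2-1/4}$ |
| $C^{1,1/2}$ | $(\log(1/\gamma))^{1/2}$ |
| $C^{1,\alpha}$, $1/2<\alpha\le1$ | $1$ |

The lower bounds hold for every nonlinearity allowed in [13]. The upper bounds hold for all admissible data and all open subsets of the ball. As for the existence of the derivative along Lipschitz fields, either the condition $\gamma>0$ or the regularity of $\Omega$ can be dropped, but not both. If both are dropped, the sharp requirement on a class of $C^{1,\omega}$ fields is

$$\int_0^1\frac{\omega(r)^2}{r^2}\,dr<\infty.\tag{1.1}$$

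Later work on adjoint formulas includes the framework of Laurain, Lopes and Nakasato [9], which rests on the implicit function theorem, and the treatment of finite dimensional definable problems by Bolte, Pauwels and Traoré [2]. We are not aware of earlier sharp estimates that are uniform in the domain and in the regularisation.

The closest results concern fourth order equations, since for $\varrho=0$ and $u_r=0$ the value $J_0$ is the compliance of a clamped plate. For the Dirichlet bilaplacian on arbitrary bounded open sets, Burenkov and Lamberti [5, Thm. 4.8] prove Lipschitz dependence of the eigenvalues on $C^2$ diffeomorphisms. Buoso and Lamberti [4] prove differentiability results in the same class. Section 5 lowers the regularity needed for Lipschitz dependence to (1.1) and shows that, for the compliance and the resolvent, it cannot be lowered further.

The exponent $3/2$ is known from problems with *hinged* boundary conditions. Arrieta and Lamberti [1] identify it as critical for oscillating boundaries. Filonov [7] uses a lacunary series to construct a $C^{3/2}$ domain with $H^2\cap H^1_0=H^2_0$; see also Costabel [6]. The integral (1.1) occurs in the work of Maz'ya and Shaposhnikova [11] on $H^2$ regularity in $C^{1,\omega}$ domains. Our lower bounds rest on a quantitative dual version of Filonov's idea, applied to a row of small holes.

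For the upper bound the boundary is arbitrary, so there is no graph to flatten and no trace theorem. We use instead the geometry of the zero set of the adjoint state, together with a multiplicative corrector.

### Notation

We fix an open ball $\mathsf D\subset\mathbf R^d$. Norms without a subscript are $L^2$ norms, and $\|\cdot\|_B$ is the $L^2$ norm over the part of $B$ on which the function is defined. Elements of $H^1_0(\Omega)$ and $H^2_0(\Omega)$ are extended by zero. The constants $C,c>0$ never depend on $\gamma$, $\Omega$, $X$ or $\omega$.

All vector fields belong to $W^{1,\infty}(\mathbf R^d)^d$. The Jacobian $\partial X$ is measured in the operator norm, and

$$A(X):=(\operatorname{div}X)I-\partial X-\partial X^\top,\qquad m_X(r):=\sup_{|z|\le r}\|\partial X(\cdot+z)-\partial X\|_\infty.$$

Note that $m_X(2r)\le2m_X(r)$. We fix an even mollifier $\eta\ge0$ supported in the unit ball and write $\eta_r=r^{-d}\eta(\cdot/r)$.

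## 2 The value function and its derivative

### 2.1 Minimisers and adjoint states

The following is assumed throughout.

**Assumption 2.1.** We have $\varrho\in C^1(\mathbf R)$, $\varrho(0)=0$ and $0\le\varrho'\le L$. Moreover $f,u_r\in H^1(\mathbf R^d)$.

For $\gamma>0$ let $H:=H^1(\Omega)$ and $V:=H^1_0(\Omega)$, with $\|\varphi\|_V:=\|\nabla\varphi\|$. For $\gamma=0$ let $H:=L^2(\Omega)$ and $V:=H^2_0(\Omega)$, with $\|\varphi\|_V:=\|\Delta\varphi\|=\|D^2\varphi\|$. We denote the cost by $j:H\to\mathbf R$ and the set of minimisers by $\mathcal M(\Omega)$. Define elements of $V^*$ by

$$e(u):=-\Delta u+\varrho(u)-f,\qquad e'(u)h:=-\Delta h+\varrho'(u)h.$$

If $u_k\to u$ in $H$, $t_k\searrow0$ and $h\in H$, dominated convergence gives

$$e(u_k+t_kh)=e(u_k)+t_ke'(u)h+o(t_k)\quad\text{in }V^*.\tag{2.1}$$

**Lemma 2.2.** Let $\Omega\subset\mathsf D$ be open.

(i) For every $v\in H$ there is $u\in E(\Omega)$ with $\|u-v\|_H\le C\|e(v)\|_{V^*}$. In particular $J_\gamma(\Omega)\le C$. Moreover $e'(v):H\to V^*$ is onto.

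(ii) Every minimising sequence has a subsequence converging in $H$ to a minimiser.

(iii) For $u\in\mathcal M(\Omega)$ there is exactly one adjoint state $p=p(u)\in V$ with $j'(u)h+\langle e'(u)h,p\rangle=0$ for all $h\in H$.

(iv) With $U$ ranging over open sets $U\Subset\Omega$, we have $J_0(\Omega)=\sup_UJ_0(U)$ and $\limsup_{\gamma\searrow0}J_\gamma(U)\le J_0(\Omega)$.

*Proof.* (i) The Riesz theorem in $V$ gives $w_1\in H$ with $\Delta w_1=e(v)$ and $\|w_1\|_H\le C\|e(v)\|_{V^*}$. Let $w_2\in H^1_0(\Omega)$ solve the monotone equation

$$-\Delta w_2+\varrho(v+w_1+w_2)=\varrho(v).$$

Testing with $w_2$ yields $\|\nabla w_2\|^2\le L\|w_1\|\|w_2\|$. By Poincaré's inequality in $\mathsf D$, the function $u:=v+w_1+w_2$ has the required properties. The same two steps for the linear equation prove surjectivity.

(ii) The sequence is bounded in $H$, and its Laplacians are bounded in $L^2(\Omega)$. By interior regularity a subsequence converges weakly in $H$ and strongly in $L^2_{\rm loc}(\Omega)$. The limit is a state, and it is a minimiser by lower semicontinuity. The cost is the square of an equivalent Hilbert norm plus a continuous affine function, so convergence of the costs implies strong convergence.

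(iii) If $e'(u)h=0$, then (2.1) and (i) give states of the form $u\pm th+o(t)$. Hence $j'(u)h=0$. Since $e'(u)$ is onto, the closed range theorem gives existence and uniqueness of $p$.

(iv) The restriction to $U$ of a minimiser for $J_0(\Omega)$ is a solution in $H^1(U)$. This gives $J_0(U)\le J_0(\Omega)$ and the second assertion. For the reverse inequality, take minimisers on an exhaustion of $\Omega$ and pass to the limit locally as in (ii). ∎

### 2.2 The parametrised Lagrangian

Let $j(t,u)$ be the cost of $u\circ T_t^{-1}$ on $T_t(\Omega)$. Let $\langle e(t,u),\varphi\rangle$ be its residual tested with $\varphi\circ T_t^{-1}$. We set

$$G(t,u,p):=j(t,u)+\langle e(t,u),p\rangle,\qquad\Lambda_u(X):=\partial_tG(0,u,p(u)).$$

The next proposition is Sturm's formula in the generality that we need. Its proof follows the classical argument for regular constraints; compare [3, Chap. 4].

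**Proposition 2.3.** Let $\Omega$ be bounded and open and let $X$ be a Lipschitz field. If $\gamma=0$, assume also that $X$ is smooth in $\Omega$ and that, for some $M<\infty$,

$$\big\||D^2X|\,|\nabla\varphi|\big\|\le M\|\Delta\varphi\|\quad\text{for all }\varphi\in C_c^\infty(\Omega).\tag{2.2}$$

Then $dJ_\gamma(\Omega)(X)=\min_{u\in\mathcal M(\Omega)}\Lambda_u(X)$, and $\Lambda_u$ is linear in $X$. For $\gamma>0$,

$$\begin{aligned}\Lambda_u(X)=\int_\Omega&A(X)\nabla u\cdot(\nabla p+\gamma\nabla u)+\operatorname{div}X\,\big(|u-u_r|^2+\varrho(u)p\big)\\&+\big(f\nabla p-2(u-u_r)\nabla u_r\big)\cdot X\,dx.\end{aligned}\tag{2.3}$$

*Proof.* We have $\det\partial T_t=1+t\operatorname{div}X+O(t^2)$ in $L^\infty$. For $v\in\{f,u_r\}$ we have $v\circ T_t=v+t\nabla v\cdot X+o(t)$ in $L^2(\Omega)$. For $\gamma>0$ the Dirichlet form is pulled back to the one with matrix $I+tA(X)+O(t^2)$. For $\gamma=0$ the chain rule gives

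$$\big(\Delta(\varphi\circ T_t^{-1})\big)\circ T_t=\Delta\varphi-t\,(2\partial X:D^2\varphi+\Delta X\cdot\nabla\varphi)+O(t^2)\big(|D^2\varphi|+|D^2X||\nabla\varphi|\big),$$

and (2.2) controls the terms containing $D^2X$.

In both cases, composition with $T_t$ identifies the spaces $H,V$ on $T_t(\Omega)$ with those on $\Omega$, with uniformly equivalent norms for small $t$. Hence Lemma 2.2(i), used in a larger ball, holds uniformly for $e(t,\cdot)$. Moreover,

$$e(t,u)=e(u)+t\dot e(u)+o(t),\qquad j(t,u)=j(u)+t\dot j(u)+o(t),$$

uniformly on bounded subsets of $H$. The maps $\dot e,\dot j$ are continuous, bounded on bounded sets and linear in $X$. Formula (2.3) follows by collecting terms and using $-\int p\operatorname{div}(fX)=\int fX\cdot\nabla p$.

For $u\in\mathcal M(\Omega)$ choose $h\in H$ with $e'(u)h=-\dot e(u)$. Then $\Lambda_u(X)=\dot j(u)+j'(u)h$ and $e(t,u+th)=o(t)$. So there is a perturbed state $u+th+o(t)$, and

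$$J_\gamma(T_t(\Omega))\le J_\gamma(\Omega)+t\Lambda_u(X)+o(t).\tag{2.4}$$

Conversely, let $t_k\searrow0$ and let $u_k$ be pulled back minimisers on $T_{t_k}(\Omega)$. They are bounded in $H$, and $e(u_k)=-t_k\dot e(u_k)+o(t_k)$. By Lemma 2.2(i) and (2.4) they lie within $O(t_k)$ of a minimising sequence on $\Omega$. Thus a subsequence converges in $H$ to some $u\in\mathcal M(\Omega)$. With $h$ chosen as above, (2.1) gives $e(u_k-t_kh)=o(t_k)$. Therefore

$$J_\gamma(\Omega)\le j(u_k-t_kh)+o(t_k)=J_\gamma(T_{t_k}(\Omega))-t_k\Lambda_u(X)+o(t_k).$$

Together with (2.4) this proves the claim. ∎

**Corollary 2.4.** On a bounded Lipschitz domain, $dJ_0(\Omega)(X)$ exists for every Lipschitz field $X$.

*Proof.* Let $\delta:=\operatorname{dist}(\cdot,\partial\Omega)$. Whitney's extension [12, Chap. VI, §2] gives a Lipschitz field $\tilde X$ that equals $X$ outside $\Omega$, is smooth in $\Omega$, and has $\delta|D^2\tilde X|$ bounded there. For small $t$, the bijections $\mathrm{Id}+tX$ and $\mathrm{Id}+t\tilde X$ map $\Omega$ to the same set. Hardy's inequality on Lipschitz domains [8, Sec. 1.4.4] bounds $\|v/\delta\|$ by a multiple of $\|\nabla v\|$ for $v\in H^1_0(\Omega)$. Applied to $v=\partial_i\varphi$, it gives (2.2) for $\tilde X$. ∎

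### 2.3 Main results

**Definition 2.5.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. Let $\mathcal X_\omega$ be the set of $C^1$ fields with $\|X\|_\infty+\|\partial X\|_\infty\le1$ and $m_X\le\omega$ on $[0,1]$. We put

$$\Theta_\gamma(\omega):=\Big(1+\int_{\sqrt\gamma}^1\frac{\omega(r)^2}{r^2}\,dr\Big)^{1/2},$$

$$N_\gamma(X):=\|X\|_\infty+\|\partial X\|_\infty+\Big(\int_{\sqrt\gamma}^1\frac{m_X(r)^2}{r^2}\,dr\Big)^{1/2}.$$

The quantity $N_0$ is a norm of the Besov space $B^{3/2}_{\infty,2}$.

**Theorem 2.6 (Lower bounds).** Suppose that $\varrho$ is twice differentiable at $0$, that $f=0$ and that $[-8,8]^d\subset\mathsf D$. There are $u_r\in C_c^\infty(\mathsf D)$ and $c>0$ such that the following holds for every modulus $\omega$.

(a) For every $\gamma\in(0,1]$ there are a Lipschitz domain $\Omega\subset\mathsf D$ and a field $X\in\mathcal X_\omega\cap C_c^\infty(\mathsf D)^d$ with

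$$dJ_\gamma(\Omega)(X)\le-c\,\Theta_\gamma(\omega).$$

(b) If (1.1) fails, there is $X\in\mathcal X_\omega$ with the following property. For every $\sigma:(0,\infty)\to(0,\infty)$ with $\sigma(0^+)=0$ there is a connected open set $\Omega\subset\mathsf D$ such that

$$J_0(T_t(\Omega))\le J_0(\Omega)-\sigma(t)\quad\text{for all sufficiently small }t>0.$$

The only minimiser for $J_0(\Omega)$ is $u=0$, and its adjoint state extends to a function in $C_c^\infty(\mathsf D)$. For $d=2$, the set $\mathsf D\setminus\Omega$ is a convergent sequence together with its limit.

**Theorem 2.7 (Upper bounds).** Let $\gamma\in[0,1]$ and let $\Omega\subset\mathsf D$ be any open set. If $N_\gamma(X)<\infty$, then $dJ_\gamma(\Omega)(X)$ exists and

$$|dJ_\gamma(\Omega)(X)|\le CN_\gamma(X).\tag{2.5}$$

If $N_\gamma(X),N_\gamma(Y)\le1/2$, then

$$\big|J_\gamma((\mathrm{Id}+X)(\Omega))-J_\gamma((\mathrm{Id}+Y)(\Omega))\big|\le CN_\gamma(X-Y).\tag{2.6}$$

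The constant depends only on $d$, $\mathsf D$, $L$ and upper bounds for $\|f\|_{L^2}$ and $\|u_r\|_{H^1}$.

**Remark 2.8.**

- For $X\in\mathcal X_\omega$ we have $N_\gamma(X)\le\sqrt2\,\Theta_\gamma(\omega)$, so the two theorems match. Taking $\omega(r)=\min(1,r^\alpha)$ gives the last three rows of the table.
- For the first row, use $m_X\le2\|\partial X\|_\infty$ in (2.5). In Theorem 2.6(a) take $\omega(r)=\min(1,r/\sqrt\gamma)$, for which $\Theta_\gamma(\omega)=\gamma^{-1/4}$.
- The domains in (a) depend on $\gamma$, and their Lipschitz character is not uniformly controlled.
- Part (b) uses that the states lie in $L^2(\Omega)$, as the deleted set is removable for $H^1$ solutions. With $\sigma(t)=\sqrt t$, the difference quotients tend to $-\infty$.

## 3 Lower bounds

We perforate $\mathsf D$ along a flat row of holes, chosen so that they hardly lower the cost. Once the row is bent by a rough field, sources inside the holes can imitate a double layer. This lowers the cost by a definite amount.

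### 3.1 Choice of the data

Let $S:=(-8,8)^d$ and take $\psi\in C_c^\infty(\mathsf D)$ with $\psi=1$ on $S$. With $c_0:=\varrho'(0)$, our assumptions give $c_1>0$ such that

$$|\varrho(s)-c_0s|\le c_1\min(|s|,s^2).$$

Choose $\beta>0$ so small that $p_0:=\beta x_2\psi$ satisfies $c_1\|p_0\|_\infty\le1/2$. Define

$$u_r:=\tfrac12(-\Delta p_0+c_0p_0),\qquad J^*:=\|u_r\|^2.$$

Expanding the square shows that, for open $\Omega\subset\mathsf D$ and $u\in L^2(\Omega)$,

$$\int_\Omega|u-u_r|^2+\int_\Omega\big(-u\Delta p_0+\varrho(u)p_0\big)\ge\int_\Omega u_r^2+\frac12\int_\Omega u^2.\tag{3.1}$$

Below, the norms $H^{-1}$ and $H^{-2}$ are taken on $\mathbf R^d$.

**Lemma 3.1.** For every $M>0$ there is $\kappa(M)>0$ with the following property. Let $\gamma\in[0,1]$, let $K\subset S$ be compact, and let $\mu$ be a distribution supported in $K$ with

$$\mu(x_2)\ge\tfrac12,\qquad\|\mu\|_{H^{-2}}+\sqrt\gamma\,\|\mu\|_{H^{-1}}\le M.$$

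For $\gamma=0$ the last norm is omitted. Then $J_\gamma(\mathsf D\setminus K)\le J^*-\kappa(M)$.

*Proof.* Define $z\in L^2(\mathsf D)$ by

$$\int_{\mathsf D}z(-\Delta v+c_0v)=\mu(\psi v)\quad\text{for all }v\in H^2(\mathsf D)\cap H^1_0(\mathsf D).$$

Regularity in the ball gives $\|z\|\le CM$. For $\gamma>0$ we also have $z\in H^1_0(\mathsf D)$ and $\sqrt\gamma\|\nabla z\|\le CM$. The choice $v=p_0$ gives $2\int zu_r\ge\beta/2$.

For $0<\delta\le1/M$ let $w\in H^1_0(\mathsf D)$ solve $-\Delta w+\varrho(\delta z+w)=c_0\delta z$. Then $u:=\delta z+w$ satisfies $-\Delta u+\varrho(u)=\delta\mu$, so it is a state on $\mathsf D\setminus K$. Monotonicity and Hölder's inequality give

$$\|\nabla w\|^2\le\int|\varrho(\delta z)-c_0\delta z|\,|w|\le c_1\|\delta z\|^{1+1/d}\|w\|_{L^{2d/(d-1)}}.$$

By Sobolev's inequality, $\|w\|_{H^1}\le C(\delta M)^{1+1/d}$. The cost of $u$ is therefore at most $J^*-\beta\delta/2+C(\delta M)^{1+1/d}$. It remains to choose $\delta$ small in terms of $M$. ∎

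### 3.2 A lacunary vector field

Let $\omega$ be a modulus. Its piecewise affine interpolant $\tilde\omega$ at the points $2^{-k}$ is concave and satisfies $\tilde\omega\le\omega$. Let $2^k\alpha_k\ge0$ be the drop of its slope at $2^{-k}$. Then

$$\tilde\omega(r)=\sum_{k\ge0}\alpha_k\min(1,2^kr),\qquad\sum_{k\ge0}\alpha_k=1.$$

Set

$$\Phi(s):=\sum_{k\ge0}2^{-k}\alpha_k\sin(2^ks),\qquad R_n:=\Big(\sum_{k=0}^n2^k\alpha_k^2\Big)^{1/2},\quad0\le n\le\infty.$$

We have $|\Phi|,|\Phi'|\le1$ and $|\Phi'(s)-\Phi'(s')|\le2\omega(|s-s'|)$. Furthermore,

$$2^{j/2}\omega(2^{-j})=\sum_k2^{-|j-k|/2}\,2^{k/2}\alpha_k.$$

Young's inequality for sequences therefore gives

$$1+\int_0^1\frac{\omega(r)^2}{r^2}\,dr\le2\sum_{j\ge0}2^j\omega(2^{-j})^2\le CR_\infty^2.\tag{3.2}$$

Define $Z(x):=\psi(x)\Phi(x_1)\mathbf e_2$, where $\mathbf e_2$ is the second unit vector. Since $r\le\omega(r)$ on $[0,1]$, there is $\lambda\in(0,1]$, depending only on $\psi$, such that $X:=\lambda Z\in\mathcal X_\omega$. For $|t|\le\lambda/2$, the map $\mathrm{Id}+tZ$ is a diffeomorphism of $\mathsf D$ onto itself. For compact $K\subset S$ it maps $\mathsf D\setminus K$ onto $\mathsf D\setminus K^t$, where

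$$K^t:=\{x+t\Phi(x_1)\mathbf e_2:x\in K\}.$$

Let $P:=[0,1]^{d-2}$; for $d=2$ this factor and integration over it are omitted. For $0<t\le1$ consider the averaged trace

$$(\tau_tv)(s):=\int_Pv(s,t\Phi(s),y)\,dy.$$

After a bi-Lipschitz shear, the trace theorem shows that $\tau_t:H^1(\mathbf R^d)\to H^{1/2}(\mathbf R)$ is bounded uniformly in $t$ and $\omega$. For $v\in H^2(\mathbf R^d)$ we have

$$(\tau_tv)'=\tau_t\partial_1v+t\Phi'\,\tau_t\partial_2v.\tag{3.3}$$

In particular $\tau_t:H^2(\mathbf R^d)\to H^1(\mathbf R)$ is uniformly bounded as well.

**Lemma 3.2.** Let $\zeta\in C_c^\infty(0,7)$ have integral one. For finite $n$ with $R_n>0$, and for $0<t\le1$, put

$$w_n(s):=\frac2{R_n^2}\sum_{k=0}^n2^k\alpha_k\cos(2^ks),\qquad\mu_{n,t}(v):=-\frac1t\int(\zeta w_n)'\,\tau_tv\,ds.$$

Then $\Phi'w_n$ has mean one over a period, and $\mu_{n,t}(x_2)=\int\zeta\Phi'w_n\,ds$. With $C_\zeta$ depending only on $\zeta$ and $d$,

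$$\|\mu_{n,t}\|_{H^{-2}}\le C_\zeta\Big(1+\frac1{tR_n}\Big),\qquad\|\mu_{n,t}\|_{H^{-1}}\le\frac{C_\zeta2^n}{tR_n},\qquad|\mu_{n,t}(x_2)-1|\le\frac{C_\zeta}{R_n}.$$

*Proof.* On $\mathbf T=\mathbf R/2\pi\mathbf Z$, Parseval's identity gives

$$\|w_n\|_{H^{-1/2}(\mathbf T)}\le C/R_n,\qquad\|w_n\|_{H^{1/2}(\mathbf T)}\le C2^n/R_n.$$

The second inequality yields the bound in $H^{-1}$. Next,

$$\Phi'w_n=R_n^{-2}\sum_{j\ge0}\sum_{k=0}^n2^k\alpha_j\alpha_k\big[\cos((2^j+2^k)s)+\cos((2^j-2^k)s)\big].$$

The constant terms add up to one. Every positive frequency occurs in at most four terms, and in each of them it is at least $2^{k-1}$. Hence

$$\|\Phi'w_n-1\|_{H^{-1/2}(\mathbf T)}^2\le CR_n^{-4}\sum_j\alpha_j^2\sum_{k=0}^n2^k\alpha_k^2\le CR_n^{-2}.$$

Integrating by parts and using (3.3), we obtain

$$\mu_{n,t}(v)=\frac1t\int\zeta w_n\,\tau_t\partial_1v\,ds+\int\zeta\Phi'w_n\,\tau_t\partial_2v\,ds.$$

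The remaining assertions follow from the duality between $H^{1/2}$ and $H^{-1/2}$. ∎

### 3.3 Proof of Theorem 2.6(a)

Choose $n\ge0$ with $\sqrt\gamma\le2^{-n}<2\sqrt\gamma$. Replace $\omega$ by the smaller modulus $\min(\omega(r),2^n\omega(2^{-n})r)$. This leaves it unchanged on $[2^{-n},1]$ and changes it by at most a factor two on $[\sqrt\gamma,2^{-n}]$. Now $\alpha_k=0$ for $k>n$, so $Z$ is smooth. By (3.2) there is $c_2>0$ with

$$R_n\ge c_2\Theta_\gamma(\omega)\ge c_2.$$

Set $t_*:=c_2\lambda/(2R_n)\le\lambda/2$. For $1/h\in\mathbf N$ let $K_h$ be the union of the boxes

$$[jh-h/4,\,jh+h/4]\times[-h/4,h/4]\times P,\qquad j=0,\dots,7/h.$$

The sets $\Omega_h^t:=\mathsf D\setminus K_h^t$, $0\le t\le t_*$, are Lipschitz domains. We keep $\gamma$ and $\omega$ fixed and let $h\to0$.

**The flat row.** Choose smooth cut-off functions $\chi_j$ that equal one near the $j$th box, are supported within distance $h/8$ of it, and satisfy $0\le\chi_j\le1$ and $|\nabla\chi_j|\le C/h$. Put

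$$p_h:=p_0-\beta x_2\sum_j\chi_j,\qquad q_h:=\sum_j(x_1-jh)\chi_j,$$

$$W_h:=\nabla p_0-\beta(-\partial_2q_h,\partial_1q_h,0,\dots,0).$$

Both $p_h$ and $W_h$ have compact support in $\Omega_h^0$, and $\operatorname{div}W_h=\Delta p_0$. The differences $p_0-p_h$ and $W_h-\nabla p_h$ are uniformly bounded and supported in a set of measure $O(h)$.

Minimisers $u_h$ on $\Omega_h^0$ have $H^1$ norms bounded independently of $h$. Testing the state equation with $p_h$ gives

$$\int_{\Omega_h^0}\big(-u_h\Delta p_0+\varrho(u_h)p_0\big)=\int_{\Omega_h^0}\nabla u_h\cdot(W_h-\nabla p_h)+\varrho(u_h)(p_0-p_h)\longrightarrow0.$$

Since $|K_h|\to0$, inequality (3.1) yields $\liminf_{h\to0}J_\gamma(\Omega_h^0)\ge J^*$.

**The bent row.** Let $\zeta\in C_c^\infty(0,7)$ be a fixed mollification of $(2\pi)^{-1}\mathbf 1_{[1/4,\,1/4+2\pi]}$. Integration against $\zeta$ returns the mean of any continuous $2\pi$-periodic function. By Lemma 3.2, $\mu:=\mu_{n,t_*}$ therefore satisfies

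$$\mu(x_2)=1,\qquad\|\mu\|_{H^{-2}}+\sqrt\gamma\,\|\mu\|_{H^{-1}}\le M,$$

with $M$ independent of $\gamma$ and $\omega$.

Define $\mu_h$ by inserting the factor $2\cdot\mathbf 1_{\{\operatorname{dist}(s,h\mathbf Z)\le h/4\}}$ into the integral defining $\mu$. Then $\mu_h$ is supported in $K_h^{t_*}$. The inserted factor converges weakly to one in $L^2(0,7)$, and $\tau_{t_*}:H^1(\mathbf R^d)\to L^2(0,7)$ is compact. Hence $\mu_h\to\mu$ in $H^{-1}$. With $\kappa:=\kappa(M+1)$, Lemma 3.1 gives $J_\gamma(\Omega_h^{t_*})\le J^*-\kappa$ for small $h$.

**An intermediate domain.** Fix $h$ so small that $g(t):=J_\gamma(\Omega_h^t)$ satisfies $g(t_*)-g(0)\le-\kappa/2$. For small $|t'|$ we have $(\mathrm{Id}+t'Z)(\Omega_h^t)=\Omega_h^{t+t'}$. By Proposition 2.3, applied to $\pm Z$, the function $g$ is continuous and has right derivative $dJ_\gamma(\Omega_h^t)(Z)$. At some $t\in[0,t_*)$ this derivative is at most $-\kappa/(4t_*)$. There,

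$$dJ_\gamma(\Omega_h^t)(X)\le-\frac{\lambda\kappa}{4t_*}=-\frac{\kappa R_n}{2c_2}\le-\frac\kappa2\,\Theta_\gamma(\omega).\qquad∎$$

### 3.4 Proof of Theorem 2.6(b)

We now use the full series $\Phi$. By (3.2), $R_n\to\infty$. Since $\sigma$ is arbitrary, it suffices to prove the inequality for $Z$ in place of $X=\lambda Z$.

**Construction of the domain.** For $k\ge1$ choose $\zeta_k\in C_c^\infty(2^{-k},2^{1-k})$ with integral one, and put $M_k:=2C_{\zeta_k}+1$. Choose a strictly decreasing null sequence $t_k\le\lambda/2$ such that $\sigma\le\kappa(M_k)$ on $(0,t_k]$. Then choose $n_k$ with $R_{n_k}\ge\max(1/t_{k+1},4C_{\zeta_k})$. For $t\in[t_{k+1},t_k]$, Lemma 3.2 with $\zeta=\zeta_k$ gives

$$\|\mu_{n_k,t}\|_{H^{-2}}\le M_k-1,\qquad\mu_{n_k,t}(x_2)\ge\tfrac34.$$

The operators $\tau_t$ are uniformly bounded from $H^2(\mathbf R^d)$ to $H^1(\mathbf R)\subset C^{0,1/2}(\mathbf R)$. So the Riemann sums of the integral defining $\mu_{n_k,t}$ converge in $H^{-2}$, uniformly for $t\in[t_{k+1},t_k]$. Fix a finite grid $F_k\subset[2^{-k},2^{1-k}]$ for which these sums satisfy the hypotheses of Lemma 3.1 with $\gamma=0$ and $M=M_k$. Define

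$$F:=\{0\}\cup\bigcup_kF_k,\qquad K:=F\times\{0\}\times P,\qquad\Omega:=\mathsf D\setminus K.$$

The set $K$ is compact and has measure zero, and $\Omega$ is connected. The Riemann sums are supported in $K^t$. Hence

$$J_0(\mathsf D\setminus K^t)\le J^*-\kappa(M_k)\le J^*-\sigma(t)\quad\text{for }t\in[t_{k+1},t_k].$$

**The unperturbed value.** We claim that $p_0\in H^2_0(\Omega)$. Fix $s\in F$ and let $\rho:=|(x_1-s,x_2)|$. Let $\chi$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. The function $\chi_l:=\chi(-l^{-1}\log\rho)$ equals one near $\{\rho=0\}$. For $g\in C_c^\infty(\mathsf D)$,

$$|D^2(x_2g\chi_l)|\le C_g\Big(\mathbf 1_{\{\rho\le e^{-l}\}}+\frac1{l\rho}\mathbf 1_{\{e^{-2l}\le\rho\le e^{-l}\}}\Big).$$

Thus $x_2g(1-\chi_l)\to x_2g$ in $H^2$ as $l\to\infty$. Apply this first with $s=0$ and $g=\beta\psi$. Only finitely many points of $F$ remain to be treated, and we repeat the step at each of them. This proves the claim.

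The second integral in (3.1) therefore vanishes for every state on $\Omega$. Since $0$ is a state, it is the only minimiser and $J_0(\Omega)=J^*$. Its adjoint equation is $-\Delta p+c_0p=2u_r$, so $p(0)=p_0$. ∎

## 4 Upper bounds

The only difficult term in (2.3) is $\int_\Omega A(X)\nabla u\cdot\nabla p$. We estimate it after two lemmas on $\mathbf R^d$ that do not involve $\Omega$.

### 4.1 Nodal cubes and a corrector

Fix $v\in H^2(\mathbf R^d)$. For $0<r\le1$ consider a grid of cubes $Q$ of side $r$. Let $x_Q$ be the centre of $Q$ and $Q^*$ the concentric cube of side $2r$. Let $(\chi_Q)$ be a smooth partition of unity with $\operatorname{supp}\chi_Q\subset Q^*$ and $|D^j\chi_Q|\le Cr^{-j}$ for $j\le3$.

Let $\ell_Q$ be the affine function for which $v-\ell_Q$ and its gradient have mean zero on $Q^*$, and put $b_Q:=\nabla\ell_Q$. Poincaré's inequality gives

$$\sum_Q\big(r^{-4}\|v-\ell_Q\|_{Q^*}^2+r^{-2}\|\nabla v-b_Q\|_{Q^*}^2\big)\le C\|v\|_{H^2}^2.\tag{4.1}$$

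We call $Q$ *nodal* if $|\ell_Q(x_Q)|\le2\sqrt d\,r|b_Q|$. If $Q$ is not nodal, then $|\ell_Q|>\sqrt d\,r|b_Q|$ on $Q^*$, and so

$$|D^j(b_Q/\ell_Q)|\le Cr^{-1-j}\quad\text{on }Q^*,\qquad j=0,1,2.\tag{4.2}$$

The next lemma says that, with respect to the measure $|\nabla v|^2dx$, the nodal cubes behave like a layer around a hypersurface. This is the origin of the exponent $1/2$. The integration by parts is in the spirit of Maz'ya's inequalities for truncations of $W^{2,p}$ functions [10].

**Lemma 4.1.** We have $\displaystyle\sum_{Q\text{ nodal}}r^d|b_Q|^2\le Cr\|v\|_{H^2}^2$.

*Proof.* Let $\rho:=8dr$ and $F(s,\xi):=\rho s\xi|\xi|(s^2+\rho^2\xi^2)^{-1/2}$, with $F(0,0):=0$. This function is $C^1$ and positively homogeneous of degree two. It satisfies

$$\xi\,\partial_sF=\frac{\rho^3|\xi|^5}{(s^2+\rho^2\xi^2)^{3/2}}\ge2^{-3/2}\xi^2\,\mathbf 1_{\{|s|\le\rho|\xi|\}},\qquad|\partial_\xi F|\le2\rho|\xi|.$$

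We have $F(v,\partial_iv)\in W^{1,1}(\mathbf R^d)$, so its $i$th derivative has integral zero. Hence

$$\int_{\{|v|\le\rho|\partial_iv|\}}|\partial_iv|^2\le2^{5/2}\rho\,\|\partial_iv\|\,\|\partial_i^2v\|.\tag{4.3}$$

Let $Q$ be nodal. Suppose that $|v-\ell_Q|\le r|b_Q|$ and $|\nabla v-b_Q|\le|b_Q|/2$ at a point of $Q$. If $\partial_iv$ is the component of largest modulus there, then

$$|b_Q|\le2\sqrt d\,|\partial_iv|,\qquad|v|\le4\sqrt d\,r|b_Q|\le\rho|\partial_iv|.$$

At all other points of $Q$ we have $|b_Q|\le r^{-1}|v-\ell_Q|+2|\nabla v-b_Q|$. Square these bounds for $|b_Q|$, integrate over $Q$ and sum. The claim follows from (4.3) and (4.1). ∎

**Lemma 4.2.** Let $X_1,\dots,X_n$ be smooth fields with $\|D^jX_k\|_\infty\le m_k2^{k(j-1)}$ for $0\le j\le3$. Put $W:=\sum_kX_k$ and $M:=(\sum_k2^km_k^2)^{1/2}$. Then there is $a\in C^\infty(\mathbf R^d)$ with

$$\|D^ja\|_\infty\le CM2^{nj}\quad(j=0,1,2),\qquad\|\Delta W\cdot\nabla v-\Delta(av)\|\le CM\|v\|_{H^2}.$$

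*Proof.* We may assume $\|v\|_{H^2}=1$. Note that $\sum_km_k\le M$. For each $k$ use the grid of side $r=2^{-k}$ and define

$$a_Q:=\chi_Q\frac{b_Q\cdot X_k}{\ell_Q}\quad(Q\text{ not nodal}),\qquad a_k:=\sum_{Q\text{ not nodal}}a_Q,\qquad a:=\sum_ka_k.$$

By (4.2), $|D^ja_Q|\le Cm_kr^{-j}$ for $j\le2$. This gives the bounds on $a$. We decompose

$$a_kv=B_k\cdot X_k-z_k+\sum_{Q\text{ not nodal}}a_Q(v-\ell_Q),$$

where

$$B_k:=\sum_Q\chi_Qb_Q,\qquad z_k:=\sum_{Q\text{ nodal}}\chi_Qb_Q\cdot X_k.$$

By (4.1), the Laplacian of the last sum in the decomposition has norm at most $Cm_k$. The same estimate and $\sum\chi_Q=1$ give

$$\|B_k-\nabla v\|\le Cr,\qquad\|DB_k\|\le C,\qquad\|D^2B_k\|\le C/r.$$

Consequently $\|\Delta(B_k\cdot X_k)-\Delta X_k\cdot\nabla v\|\le Cm_k$. Summing over $k$, we find

$$\|\Delta W\cdot\nabla v-\Delta(av)\|\le CM+\Big\|\sum_k\Delta z_k\Big\|.$$

The remaining terms are almost orthogonal. With $\beta_k:=2^{k/2}m_k$, Lemma 4.1 gives $\|\nabla z_k\|\le C2^{-k}\beta_k$ and $\|D^3z_k\|\le C2^k\beta_k$. For $l\le k$ it follows that

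$$\Big|\int\Delta z_l\,\Delta z_k\Big|\le\|\nabla\Delta z_l\|\,\|\nabla z_k\|\le C2^{l-k}\beta_l\beta_k.$$

Hence $\|\sum_k\Delta z_k\|^2\le C\sum_k\beta_k^2=CM^2$. ∎

### 4.2 Estimate of the critical term

Let $\gamma\in(0,1]$ and choose $\varepsilon=2^{-n}$ with $\sqrt\gamma\le\varepsilon<2\sqrt\gamma$. Write $\|\varphi\|_\varepsilon:=\|\varphi\|+\varepsilon\|\nabla\varphi\|$ for $\varphi\in H^1(\Omega)$.

**Proposition 4.3.** Let $\Omega$ be bounded and open. Let $u\in H^1(\Omega)$ and $p\in H^1_0(\Omega)$ satisfy $\|u\|_\varepsilon,\ \|\Delta u\|_\Omega,\ \|p\|\le1$. Suppose that

$$\int_\Omega\nabla p\cdot\nabla\varphi=\int_\Omega g_0\varphi+\varepsilon g_1\cdot\nabla\varphi\quad\text{for all }\varphi\in H^1(\Omega),\tag{4.4}$$

where $\|g_0\|,\|g_1\|\le1$. Then, for every Lipschitz field $X$,

$$\mathcal I(X):=\int_\Omega A(X)\nabla u\cdot\nabla p\quad\text{satisfies}\quad|\mathcal I(X)|\le CN_\gamma(X),$$

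with $C$ depending only on $d$.

*Proof.* **Step 1: regularisation of $p$.** Extend $g_0,g_1$ by zero. Then (4.4) implies $-\Delta p=g_0-\varepsilon\operatorname{div}g_1$ on all of $\mathbf R^d$. Thus

$$|\xi|^2|\hat p|\le(1+\varepsilon|\xi|)(|\hat g_0|+|\hat g_1|).$$

We also have $|\hat\eta(\xi)|\le C/(1+|\xi|)$ and $|1-\hat\eta(\xi)|\le C\min(1,|\xi|^2)$. For $v:=p*\eta_\varepsilon$ we conclude that

$$\|v\|_{H^2}\le C,\qquad\|p-v\|\le C\varepsilon^2,\qquad\|\nabla(p-v)\|\le C\varepsilon.\tag{4.5}$$

We use the notation of Section 4.1 for this $v$ and cubes of side $\varepsilon$. By (4.1) and (4.5), the numbers

$$\delta_Q:=\varepsilon^{-2}\|p-\ell_Q\|_{Q^*}+\varepsilon^{-1}\|\nabla p-b_Q\|_{Q^*}+\|g_0\|_{Q^*}+\|g_1\|_{Q^*}$$

satisfy $\sum_Q\delta_Q^2\le C$.

**Step 2: a substitute for integration by parts.** We claim that, for all $i,j$ and $\varphi\in H^1(\Omega)$,

$$\Big|\int_\Omega\partial_i\varphi\,\partial_jp\Big|\le C\|\varphi\|_\varepsilon.\tag{4.6}$$

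Density of test functions gives

$$\int_\Omega\partial_i\varphi\,\partial_jq=\int_\Omega\partial_j\varphi\,\partial_iq\quad\text{for }q\in H^1_0(\Omega).\tag{4.7}$$

Put $\varphi_Q:=\chi_Q\varphi$ and $P_Q:=\int_\Omega\nabla\varphi_Q\otimes\nabla p$. This matrix is symmetric by (4.7), and $|\operatorname{tr}P_Q|\le\delta_Q\|\varphi_Q\|_\varepsilon$ by (4.4). It differs by at most $\delta_Q\|\varphi_Q\|_\varepsilon$ from the matrix $B:=(\int_\Omega\nabla\varphi_Q)\otimes b_Q$. Since $B$ has rank at most one, its Frobenius norm satisfies

$$|B|^2=(\operatorname{tr}B)^2+\tfrac12|B-B^\top|^2.$$

Hence $|P_Q|\le C\delta_Q\|\varphi_Q\|_\varepsilon$. As $\sum_Q\|\varphi_Q\|_\varepsilon^2\le C\|\varphi\|_\varepsilon^2$, summation proves (4.6).

**Step 3: decomposition of the field.** Write $N:=N_\gamma(X)$, $m_k:=m_X(2^{-k})$ and $X^k:=X*\eta_{2^{-k}}$. Monotonicity of $m_X$ gives $\sum_{k=0}^n2^km_k^2\le CN^2$. Since $\eta$ is even and its derivatives have integral zero,

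$$\|X-X^k\|_\infty\le2^{-k}m_k,\qquad\|\partial X-\partial X^k\|_\infty\le m_k,$$

$$\|D^jX^k\|_\infty\le C2^{k(j-1)}m_k\quad(j=2,3).$$

Up to a constant factor, the fields $X_k:=X^k-X^{k-1}$, $1\le k\le n$, therefore satisfy the hypotheses of Lemma 4.2. We split $X=X^n+Y$ and $X^n=X^0+W$.

**Step 4: scales larger than $\varepsilon$.** The row-wise divergence of $A(X^n)$ is $-\Delta X^n$. Hence

$$\mathcal I(X^n)=\sum_{i,j}\int_\Omega\partial_i\big(A(X^n)_{ij}u\big)\partial_jp+\int_\Omega u\,\Delta X^0\cdot\nabla p+\int_\Omega u\,\Delta W\cdot\nabla p.$$

The first term is bounded by $CN$ because of (4.6), and the second because $\|\nabla p\|\le C$. For the third, take $a$ from Lemma 4.2. Its bounds, $\|\Delta W\|_\infty\le CN/\varepsilon$ and (4.5) give

$$\|\Delta W\cdot\nabla p-2\nabla a\cdot\nabla p-p\Delta a\|\le CN.$$

Since $p\in H^1_0(\Omega)$, integration by parts yields

$$\int_\Omega u\,(2\nabla a\cdot\nabla p+p\Delta a)=\int_\Omega\nabla(au)\cdot\nabla p+\int_\Omega ap\,\Delta u.$$

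As $\|au\|_\varepsilon\le CN$, the right-hand side is bounded by $CN$, by (4.4). Thus $|\mathcal I(X^n)|\le CN$.

**Step 5: scales smaller than $\varepsilon$.** The fields $Y_Q:=\chi_QY$ satisfy $|Y_Q|\le C\varepsilon m_n$ and $|\partial Y_Q|\le Cm_n$. Replacing $\nabla p$ by $b_Q$ on $Q^*$, we get

$$\Big|\mathcal I(Y)-\sum_Q\mathcal I_Q\Big|\le Cm_n\sum_Q\varepsilon\|\nabla u\|_{Q^*}\delta_Q\le Cm_n,\qquad\mathcal I_Q:=\int_\Omega\nabla u\cdot A(Y_Q)b_Q.$$

For the nodal cubes, Lemma 4.1 gives

$$\sum_{Q\text{ nodal}}|\mathcal I_Q|\le Cm_n\|\nabla u\|\,\varepsilon^{1/2}\le C2^{n/2}m_n\le CN.$$

If $Q$ is not nodal, define

$$B_Q:=\frac{b_Q\otimes Y_Q-Y_Q\otimes b_Q}{\ell_Q},\qquad\theta_Q:=\frac{b_Q\cdot Y_Q}{\ell_Q}.$$

By (4.2) these are bounded by $Cm_n$, and their gradients by $Cm_n/\varepsilon$. A direct computation gives

$$A(Y_Q)b_Q=\operatorname{div}\big((B_Q-\theta_QI)\ell_Q\big).$$

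Replacing the last factor $\ell_Q$ by $p$ changes $\mathcal I_Q$ by at most $Cm_n\varepsilon\|\nabla u\|_{Q^*}\delta_Q$. After this replacement, the antisymmetric matrix $B_Q$ contributes zero by (4.7). What remains is

$$-\int_\Omega\nabla u\cdot\nabla(\theta_Qp)=\int_\Omega\theta_Qp\,\Delta u,$$

which is bounded by $Cm_n\|p\|_{Q^*}\|\Delta u\|_{Q^*}$. Summing over $Q$ gives $|\mathcal I(Y)|\le CN$. ∎

### 4.3 Proof of Theorem 2.7

**The derivative for $\gamma>0$.** Let $u\in\mathcal M(\Omega)$. The bound $J_\gamma(\Omega)\le C$ and the state equation give $\|u\|_\varepsilon+\|\Delta u\|_\Omega\le C$. The adjoint equation is (4.4) with

$$g_0=-2(u-u_r)-\varrho'(u)p,\qquad g_1=-2\gamma\varepsilon^{-1}\nabla u.$$

Testing it with $p$ and using $\varrho'\ge0$ gives $\|p\|_{H^1}\le C$. Hence $\|g_0\|+\|g_1\|\le C$. After normalising $u$ and $p$, Proposition 4.3 bounds $\mathcal I(X)$. All other terms in (2.3) are bounded by $C(\|X\|_\infty+\|\partial X\|_\infty)$. This proves (2.5) with the stated dependence of the constant.

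**The Lipschitz estimate for $\gamma>0$.** For $s\in[0,1]$ put

$$W:=Y-X,\qquad S_s:=\mathrm{Id}+X+sW,\qquad Z_s:=W\circ S_s^{-1}.$$

The map $S_s^{-1}$ is $2$-Lipschitz and $\partial Z_s=(\partial W\,(\partial S_s)^{-1})\circ S_s^{-1}$ almost everywhere. Comparing values at Lebesgue points gives

$$m_{Z_s}(r)\le2m_W(2r)+4\|\partial W\|_\infty m_{X+sW}(2r).$$

Thus $N_\gamma(Z_s)\le CN_\gamma(W)$. We have $S_{s+t}=(\mathrm{Id}+tZ_s)\circ S_s$, and the sets $S_s(\Omega)$ lie in a fixed larger ball. So $s\mapsto J_\gamma(S_s(\Omega))$ has both one-sided derivatives everywhere, and they are bounded by $CN_\gamma(W)$. This proves (2.6).

**The case $\gamma=0$.** Let $U\Subset\Omega$ be open. Since $J_0\le J_\gamma$ and $N_\gamma\le N_0$, we have for every $\gamma\in(0,1]$

$$J_0((\mathrm{Id}+X)(U))\le J_\gamma((\mathrm{Id}+Y)(U))+CN_0(X-Y).$$

Let $\gamma\searrow0$ and then take the supremum over $U$. Lemma 2.2(iv) and symmetry in $X,Y$ give (2.6) for $\gamma=0$.

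Finally let $N_0(X)<\infty$. Then $m_X(0^+)=0$. The mollified fields satisfy $m_{X-X^k}\le2\min(m_X,m_X(2^{-k}))$, so $N_0(X-X^k)\to0$ by dominated convergence. Each $X^k$ satisfies (2.2), and hence $dJ_0(\Omega)(X^k)$ exists. By (2.6), the difference quotients for $X$ and $X^k$ differ by at most $CN_0(X-X^k)$, uniformly for small $t$. Therefore $dJ_0(\Omega)(X)$ exists and equals $\lim_kdJ_0(\Omega)(X^k)$. Estimate (2.5) follows from (2.6). ∎

**Remark 4.4.** The adjoint formula persists for $\gamma=0$. For smooth fields with bounded derivatives,

$$\Lambda_u(\pm X)\ge dJ_0(\Omega)(\pm X)\ge-CN_0(X).$$

So the forms $\Lambda_u$ extend by continuity to $B^{3/2}_{\infty,2}$, with a common bound. For these extensions, $dJ_0(\Omega)(X)=\inf_{u\in\mathcal M(\Omega)}\Lambda_u(X)$.

## 5 Application to the clamped plate

For $f\in L^2(\mathbf R^d)$ let $\mathcal R_\Omega f\in H^2_0(\Omega)$ be the solution of $\Delta^2w=f$ in $\Omega$. The operator $\mathcal R_\Omega$ is compact, self-adjoint and nonnegative on $L^2(\mathbf R^d)$. Its positive eigenvalues are the reciprocals of the clamped plate eigenvalues $\lambda_k(\Omega)$. The compliance is $\mathcal C_f(\Omega):=\int f\,\mathcal R_\Omega f\,dx$.

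**Theorem 5.1.**

(a) Let $\Omega\subset\mathsf D$ be a nonempty open set, let $N_0(X)\le1/2$ and put $\Omega':=(\mathrm{Id}+X)(\Omega)$. With $C$ depending only on $d$ and $\mathsf D$,

$$\sup_k\big|\lambda_k(\Omega')^{-1}-\lambda_k(\Omega)^{-1}\big|\le\|\mathcal R_{\Omega'}-\mathcal R_\Omega\|_{L^2\to L^2}\le CN_0(X).$$

For $f\in H^1(\mathbf R^d)$, the compliance has a directional shape derivative at $\Omega$ along every field with $N_0(X)<\infty$.

(b) Let $[-8,8]^d\subset\mathsf D$ and let $\omega$ be a modulus violating (1.1). There are $f\in C_c^\infty(\mathsf D)$ and $X\in\mathcal X_\omega$ with the following property. For every $\sigma$ as in Theorem 2.6(b), some connected open set $\Omega\subset\mathsf D$ satisfies

$$\mathcal C_f(T_t(\Omega))\le\mathcal C_f(\Omega)-\sigma(t)\quad\text{for all small }t>0.$$

*Proof.* Take $\varrho=0$, $u_r=0$ and $f\in H^1(\mathbf R^d)$, and let $w:=\mathcal R_\Omega f$. The states are the functions $-\Delta w+z$ with $z\in L^2(\Omega)$ harmonic. Every such $z$ is orthogonal to $\Delta w$. Hence $J_0(\Omega)=\|\Delta w\|^2=\mathcal C_f(\Omega)$.

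Theorem 2.7 now gives the differentiability, and also

$$\Big|\int f\,(\mathcal R_{\Omega'}-\mathcal R_\Omega)f\Big|\le CN_0(X)\quad\text{whenever }\|f\|\le1.$$

Density and self-adjointness give the operator bound. The min-max principle gives the eigenvalue bound.

For (b), apply Theorem 2.6(b) with $\varrho=0$. The substitution $u\mapsto u-u_r$ turns that problem into the one with target zero and source $f=\Delta u_r$. ∎

## Conclusion

The gradient term in the shape functional of [13] is essential for estimates that are uniform in the domain. Along Lipschitz fields the worst case derivative has exact order $\gamma^{-1/4}$. Condition (1.1) decides both whether the derivative stays uniformly bounded as $\gamma\searrow0$ and whether it exists on all bounded open sets at $\gamma=0$.

Our domains with large derivatives have many holes. We have not determined the sharp rates under additional topological restrictions, nor the corresponding thresholds for state equations of higher order.
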